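# A Single Sublevel Set Identifies Tsallis Relative Entropy among Deformed-Exponential Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study the divergence $D_\varphi$ generated by a deformed exponential $\varphi$ whose inverse has a continuous, negative second derivative on $(0,1)$. Vigelis, de Andrade and Cavalcante showed that, on three or more letters, the partition inequality and joint convexity force $D_\varphi$ to be a Tsallis relative entropy. We reach the same conclusion from a single proper sublevel set $\{D_\varphi\le r\}$, $r>0$, that is convex and preserved by two-block partitions. On four or more letters, this condition singles out the multiples of $\alpha$-divergences in a larger class due to Zhang. We also prove stability. If the partition inequality and convexity under finite mixtures hold on all alphabets up to a factor $K$, then $D_\varphi$ is within the optimal factor $K$ of a Tsallis relative entropy. If $\varphi$ is positive and the errors are bounded, the two coincide. Finally, we give necessary and sufficient conditions for joint convexity on all alphabets, and for Pinsker's inequality with a constant independent of the alphabet.

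## I. Introduction

Two properties of the Kullback–Leibler (KL) divergence are used throughout Information Theory: it does not increase when letters are merged, and it is convex in the pair of distributions. When the logarithm is replaced by a more flexible function, one would like to know how much of these properties can be kept.

Vigelis, de Andrade and Cavalcante [1] studied this question for the generalized divergence $D_\varphi$, which is built from a deformed exponential $\varphi$ and belongs to a two-function class introduced by Zhang [2]. Their main result [1, Prop. 10] says that, on $n\ge3$ letters, the Tsallis relative entropies are the only $D_\varphi$ having both properties. Related characterizations are known. Pardo and Vajda [3] showed that a sum-form divergence satisfying the data processing inequality is an $f$-divergence, and Jiao et al. [4] observed that this requires $n\ge3$. Amari [5] characterized the $\alpha$-divergences on positive measures as the $f$-divergences of Bregman type. Other characterizations rest on composition rules [6], [7]. All these results assume exact identities or inequalities at every value of the divergence.

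In this work, we keep the smoothness assumption of [1] and weaken its other hypotheses in two ways. First, we impose them at one value only. For any fixed $n\ge3$, a single proper sublevel set of positive level that is convex and preserved by two-block partitions forces $D_\varphi$ to be a Tsallis relative entropy (Theorem 1). For $n\ge4$, the theorem extends to Zhang's class. Second, we allow errors. If the two properties hold approximately on all alphabets, with convexity taken over finite mixtures, then $D_\varphi$ is close to a Tsallis relative entropy with the same errors (Theorem 6). If $\varphi$ is positive, errors of lower order than the divergence force equality, already on three letters (Proposition 9). For statements covering all alphabets, we also replace the sufficient conditions of [1] for joint convexity and Pinsker's inequality by exact criteria.

Section II fixes the notation and introduces splittings. Section III contains the results and their proofs, and Section IV lists some open questions.

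## II. Generalized divergence

### A. Definitions

Let $\Delta_n$ be the set of probability distributions on $I_n=\{1,\dots,n\}$, $n\ge2$, and let $\Delta_n^\circ$ consist of those with positive entries. A *deformed exponential* is a convex function $\varphi\colon\mathbb R\to[0,\infty)$ with limits $0$ at $-\infty$ and $\infty$ at $\infty$. Write $u=\varphi^{-1}$. As in [1], we assume throughout that $u''$ is continuous and negative on $(0,1)$. (The sign is misprinted in [1]; $u$ is concave.) On $(0,1)$ we put
$$
w=\frac1{u'},\qquad g=-\frac{u'}{u''}=\frac{w}{w'},\qquad \kappa(x)=\frac{x}{g(x)}.
$$
The *generalized divergence* of $\boldsymbol p,\boldsymbol q\in\Delta_n^\circ$ is
$$
D_\varphi(\boldsymbol p\|\boldsymbol q)=\sum_{i=1}^n w(p_i)\,[u(p_i)-u(q_i)].
$$
Since $\sum_i(q_i-p_i)=0$, it equals $\sum_i d(p_i,q_i)$, where
$$
d(x,y)=\int_x^y\Bigl(1-\frac{w(x)}{w(t)}\Bigr)dt. \tag{1}
$$

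For $\alpha>0$, the choice $u(x)=\ln_\alpha(x)=(x^{1-\alpha}-1)/(1-\alpha)$ on $(0,1)$ gives the *Tsallis relative entropy*
$$
D_\alpha(\boldsymbol p\|\boldsymbol q)=\frac{\sum_i p_i^\alpha q_i^{1-\alpha}-1}{\alpha-1},\qquad d_\alpha(x,y)=\int_x^y\bigl(1-(x/t)^\alpha\bigr)dt .
$$
Here $\ln_1=\ln$, and $D_1$ is the KL divergence. We also allow $D_0=0$. If $\kappa\equiv\alpha$, then $D_\varphi=D_\alpha$. For real $\alpha$, the *$\alpha$-divergence* is $D_\alpha/\alpha$, defined at $\alpha=0$ by continuity. It is an $f$-divergence, so it is jointly convex and satisfies the data processing inequality.

More generally, let $u$ and $w$ be any $C^1$ functions on $(0,1)$ with positive derivatives. *Zhang's divergence* is $D_{u,w}(\boldsymbol p\|\boldsymbol q)=\sum_i d(p_i,q_i)$, where now
$$
d(x,y)=\int_x^y\!\!\int_x^t w'(s)\,u'(t)\,ds\,dt. \tag{2}
$$
The case $w=1/u'$ is $D_\varphi$, and $w(x)=x$ gives separable Bregman divergences. The function $d$ is $C^1$ on $Q=(0,1)^2$, with
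$$
\partial_xd=w'(x)[u(x)-u(y)],\qquad \partial_yd=[w(y)-w(x)]u'(y),\qquad \partial_y\partial_xd=-w'(x)u'(y). \tag{3}
$$
Thus $d$ vanishes on the diagonal, and decreases strictly when either argument moves toward the other.

### B. Splittings of probability distributions

Let $D=D_{u,w}$. We identify a pair $(\boldsymbol p,\boldsymbol q)$ with the list $Z=(z_1,\dots,z_n)$ of points $z_i=(p_i,q_i)$, whose sum is $e=(1,1)$. The pair is *positive* if $\boldsymbol p,\boldsymbol q\in\Delta_n^\circ$. Setting $d(0)=d(e)=0$ defines $D(Z)$ whenever $\boldsymbol p$ and $\boldsymbol q$ have a common support. For a partition $\mathcal A$ of $I_n$, the list $Z^{\mathcal A}$ is formed by adding the entries in each block. The *partition inequality* is $D(Z^{\mathcal A})\le D(Z)$.

A *splitting* $Z'$ of $Z$ replaces each $z_i$ by finitely many entries $\lambda_{ij}z_i$, where $\lambda_{ij}>0$ and $\sum_j\lambda_{ij}=1$. Splittings are the standard way to obtain homogeneity from data processing [3]–[5]. We use three elementary facts.

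**(S1)** The pair $Z$ is recovered from $Z'$ by a partition.

**(S2)** The pair $Z'$ is a convex combination of pairs obtained from $Z$ by inserting zeros. Indeed, choose indices $j_i$ independently with probabilities $\lambda_{ij}$, place $z_i$ at position $(i,j_i)$, and take the expectation.

**(S3)** If $Z$ has a common support and $0<\eta<1$, then $Z_\eta=((1-\eta)z_i+\eta e/n)_i$ is positive and affine in $Z$. As $\eta\downarrow0$, we have $D(Z_\eta)\to D(Z)$ and $D((Z_\eta)^{\mathcal A})\to D(Z^{\mathcal A})$, because entries equal to $0$ or $e$ stay on the diagonal.

## III. Properties of the generalized divergence

### A. Partition inequality and convexity at a single level

We call $r>0$ an *admissible level* for $D$ on $I_n$ if the following conditions hold for positive pairs on $I_n$.

- **(L0)** Some pair has $D(Z)>r$.
- **(L1)** If $D(Z)\le r$, then $D(Z^{\mathcal A})\le r$ for every partition $\mathcal A$ into two blocks.
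- **(L2)** The set $\{Z:D(Z)\le r\}$ is convex.

Conditions (L1) and (L2) resemble the two axioms that Kifer and Lin [8] impose on a privacy definition. If $D$ satisfies the partition inequality and is jointly convex, every level in $(0,\sup D)$ is admissible. The next theorem therefore contains [1, Prop. 10].

**Theorem 1.**

*(a) Fix $n\ge3$. The divergence $D_\varphi$ has an admissible level on $I_n$ if and only if*
$$
\varphi^{-1}(x)=b\ln_\alpha(x)-a,\qquad x\in(0,1),
$$
*for some $\alpha>0$, $b>0$ and $a\in\mathbb R$. In this case $D_\varphi=D_\alpha$.*

*(b) Fix $n\ge4$. The divergence $D_{u,w}$ has an admissible level on $I_n$ if and only if it is a positive multiple of an $\alpha$-divergence, $\alpha\in\mathbb R$.*

We prepare the proof with three lemmas. In all of them, $r$ is an admissible level for $D=D_{u,w}$ on $I_n$, with $n\ge3$, and
$$
h(z)=d(z)+d(e-z),\qquad z=(x,y)\in Q,
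$$
is the divergence on two letters. By (3), $\partial_yh$ has the sign of $y-x$, and $\partial_xh$ has the opposite sign.

**Lemma 2.** *Suppose that $h(z)=r$ and $2\le k\le n-1$. If $\lambda_1,\dots,\lambda_k>0$ have sum $1$, then*
$$
\sum_{j=1}^k d(\lambda_jz)=d(z),\qquad \nabla d(\lambda_1z)=\dots=\nabla d(\lambda_kz). \tag{4}
$$

*Proof.* We first note that (L1) and (L2) extend to pairs with a common support. For pairs with $D<r$, their conclusions follow from (S3). For pairs with $D\le r$, replace $\boldsymbol q$ by $(1-\eta)\boldsymbol q+\eta\boldsymbol p$. This affine operation preserves the support and makes $D<r$, so we may conclude by letting $\eta\downarrow0$. Inserting zeros, we get (L1) and (L2) on smaller alphabets too.

Let $v_1,\dots,v_k\in Q$ have sum $z$. We claim that
$$
d(v_1)+\dots+d(v_k)\ge d(z). \tag{5}
$$
Otherwise the pair $(v_1,\dots,v_k,e-z)$ has divergence less than $r$. Since $r>0$, the point $z$ is off the diagonal, so $\partial_yh(z)\ne0$. A small change in the second coordinate of $v_1$, and hence of $z$, keeps that divergence below $r$ and makes $h(z)>r$. This contradicts (L1).

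On the other hand, (S2) and (L2) give $\sum_jd(\lambda_jz)+d(e-z)\le r=h(z)$. So $v_j=\lambda_jz$ attains equality in (5). It is therefore an interior minimum of $\sum_jd(v_j)$ under the constraint $\sum_jv_j=z$, and the gradients agree. ∎

**Lemma 3.** *The set $\Gamma=\{(x,y)\in Q:x<y,\ h(x,y)=r\}$ is the graph of an increasing $C^1$ function $\gamma$ on a nonempty interval $(0,x_0)$. Moreover, $\gamma(x_0-)=1$, and $\gamma(x)-x\gamma'(x)>0$ for all $x\in(0,x_0)$.*

*Proof.* By (L0), there is a positive pair with $D(\boldsymbol p\|\boldsymbol q)>r$. For small $\theta\in(0,1/2)$, the vectors
$$
\boldsymbol s=\frac{(1-\theta)\boldsymbol q-\theta\boldsymbol p}{1-2\theta},\qquad \boldsymbol t=\frac{(1-\theta)\boldsymbol p-\theta\boldsymbol q}{1-2\theta}
$$
belong to $\Delta_n$, and $(p_i,q_i)=s_i(\theta,1-\theta)+t_i(1-\theta,\theta)$. Consider the pair that places $(\theta,1-\theta)$ at letter $j$ and $(1-\theta,\theta)$ at letter $k$, the two being added if $j=k$. Its divergence is $h(\theta,1-\theta)$ or $0$. The combination of these pairs with weights $s_jt_k$ is $(\boldsymbol p,\boldsymbol q)$. Hence (L2), as extended above, forces $h(\theta,1-\theta)>r$.

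It follows that the set of $x$ such that $h(x,y)>r$ for some $y\in(x,1)$ is nonempty. It is open, and by the sign of $\partial_xh$ it is an interval $(0,x_0)$. The equation $h(x,y)=r$ has exactly one solution $y=\gamma(x)>x$ for $x$ in this interval, and none for other $x$. The implicit function theorem shows that $\gamma$ is $C^1$ and increasing. If $\gamma(x_0-)<1$, then $(x_0,\gamma(x_0-))$ would belong to $\Gamma$, which is impossible.

By (L2) on two letters, $\gamma$ is concave. Since $\gamma$ is also positive, $\gamma(x)-x\gamma'(x)\ge0$, and equality at a point $x_1$ forces $\gamma(x)/x$ to be constant on $(0,x_1]$. In that case $z=(x_1,\gamma(x_1))$ satisfies $h(\lambda z)=h(e-\lambda z)=r$ for all $\lambda\in(0,1)$. Applying Lemma 2 to $z$ and to $e-\lambda z$, we get
$$
r=d(\lambda z)+d(e-\lambda z)=d(z)-d((1-\lambda)z)+2d\Bigl(\frac{e-\lambda z}2\Bigr).
$$
The right-hand side tends to $2d(e/2)=0$ as $\lambda\downarrow0$, a contradiction. ∎

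**Lemma 4.** *Assume that $n\ge4$ or that $w=1/u'$. Then $d(\lambda z)=\lambda d(z)$ for all $z\in\Gamma$ and $\lambda\in(0,1)$.*

*Proof.* Suppose that $n\ge4$. Lemma 2 with $k=3$ gives $\nabla d(\lambda z)=\nabla d(\mu z)$ whenever $\lambda,\mu>0$ and $\lambda+\mu<1$. Any two values of $\lambda\in(0,1)$ can be compared with the same small $\mu$, so $\nabla d(\lambda z)$ is independent of $\lambda$. Thus $\lambda\mapsto d(\lambda z)$ is affine. It tends to $d(z)$ as $\lambda\uparrow1$ and, by (4) with $k=2$, to $0$ as $\lambda\downarrow0$. The claim follows.

Now suppose that $w=1/u'$, so that $\partial_yd=1-w(x)/w(y)$. For $(x,y)\in\Gamma$, the equality of gradients in (4) yields
$$
\frac{w(\lambda x)}{w(\lambda y)}=\frac{w((1-\lambda)x)}{w((1-\lambda)y)}\longrightarrow\frac{w(x)}{w(y)}<1\qquad\text{as }\lambda\downarrow0 .
$$
Hence $w(0+)=0$. By (1) and dominated convergence, uniformly in $y\in(x,1)$,
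$$
0\le y-d(x,y)\le\int_0^1\min\Bigl\{1,\frac{w(x)}{w(t)}\Bigr\}dt\longrightarrow0\qquad\text{as }x\downarrow0. \tag{6}
$$

Fix $\lambda$, and let $z=z(x)=(x,\gamma(x))$. Differentiate $d(\lambda z)+d((1-\lambda)z)=d(z)$ with respect to $x$. The two gradients on the left are equal, so
$$
\nabla d(\lambda z)\cdot z'=\nabla d(z)\cdot z' .
$$
Therefore $d(\lambda z(x))-\lambda d(z(x))$ is constant on $(0,x_0)$. By (6), it tends to $0$ as $x\downarrow0$. ∎

*Proof of Theorem 1.* *Sufficiency* holds because the divergences in question are nonzero $f$-divergences.

*Necessity.* Let $S=\{\lambda z:z\in\Gamma,\ 0<\lambda<1\}$. By Lemma 3, the map $(x,\lambda)\mapsto(\lambda x,\lambda\gamma(x))$ has Jacobian $\lambda(\gamma-x\gamma')>0$, so $S$ is open. Since $\gamma(x_0-)=1$, every $y\in(0,1)$ is the second coordinate of a point of $S$.

Lemma 4 implies that $d(\lambda z)=\lambda d(z)$ for all $z\in S$ and $\lambda\in(0,1)$. Taking mixed derivatives and using (3), we obtain
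$$
\lambda\,w'(\lambda x)\,u'(\lambda y)=w'(x)\,u'(y),\qquad (x,y)\in S. \tag{7}
$$
For fixed $\lambda$, the ratio $u'(\lambda y)/u'(y)$ is thus locally constant in $y\in(0,1)$, and hence equal to a constant $m(\lambda)$. The function $m$ is positive, continuous and multiplicative, so $m(\lambda)=\lambda^{-\alpha}$ for some real $\alpha$. It follows that $u'(y)=by^{-\alpha}$ on $(0,1)$, with $b>0$.

In case (a), $u''<0$ gives $\alpha>0$, and integration finishes the proof.

In case (b), observe that $D_{w,u}(\boldsymbol p\|\boldsymbol q)=D_{u,w}(\boldsymbol q\|\boldsymbol p)$. So $r$ is admissible for $D_{w,u}$, and $w'$ is also a multiple of a power. By (7), its exponent is $\alpha-1$. Substitution in (2) gives a positive multiple of the $\alpha$-divergence. ∎

**Remark 5.** Neither (L1) nor (L2) can be omitted, and $n=2$ is not allowed. For $c>-1$, take $u(x)=\ln x+cx$ on $(0,1]$, continued along its tangent line. (The case $c=1$ appears in Newton [9].) Then
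$$
g(x)=x(1+cx),\qquad d(x,y)=\frac{d_1(x,y)}{1+cx}. \tag{8}
$$
By [1, Props. 1 and 8], the partition inequality is equivalent to superadditivity of $g$ on $(0,1)$, and concavity of $g$ on $(0,1)$ implies joint convexity. So (L1) holds at every level when $c>0$, and (L2) holds at every level when $c<0$. On two letters, (L1) is automatic.

Theorem 1 also has no counterpart for arbitrary sum-form divergences. With $\chi(s)=s+\max\{s-r,0\}$, the sum $\sum_i\chi(d_1(p_i,q_i))$ has the same sublevel set at $r$ as the KL divergence. It is not an $f$-divergence, since it is not invariant under splittings.

### B. Partition inequality and convexity with errors

Let $\Phi,\Psi\colon[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. For positive pairs, arbitrary partitions and finite convex combinations, consider the inequalities
$$
D_\varphi(Z^{\mathcal A})\le\Phi\bigl(D_\varphi(Z)\bigr), \tag{9}
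$$
$$
D_\varphi\Bigl(\sum_j\lambda_jZ_j\Bigr)\le\Psi\Bigl(\max_jD_\varphi(Z_j)\Bigr). \tag{10}
$$
Joint convexity implies (10) with $\Psi(s)=s$. By (S3), both inequalities extend to pairs with a common support, and hence to smaller alphabets. If they hold on the alphabet of a splitting $Z'$ of $Z$, then (S1) and (S2) give, respectively,
$$
D_\varphi(Z)\le\Phi(D_\varphi(Z')),\qquad D_\varphi(Z')\le\Psi(D_\varphi(Z)). \tag{11}
$$
We define the *order* of $\varphi$ by
$$
\alpha(\varphi)=\liminf_{x\downarrow0}\frac{\ln w(x)}{\ln x}\in[0,\infty].
$$

**Theorem 6.** *If (10) holds on every alphabet, then $\alpha=\alpha(\varphi)$ is finite and $D_\alpha\le\Psi(D_\varphi)$. If (9) also holds on every alphabet, then $D_\varphi\le\Phi(D_\alpha)$. In particular, when both hold on every alphabet,*
$$
\begin{aligned}
K^{-1}D_\alpha\le D_\varphi\le KD_\alpha&\qquad\text{if }\Phi(s)=\Psi(s)=Ks,\\
|D_\varphi-D_\alpha|\le\varepsilon&\qquad\text{if }\Phi(s)=\Psi(s)=s+\varepsilon .
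\end{aligned}
$$

The proof depends on a lemma that is valid for every $\varphi$. Its choice of scales is a one-sided version of the Pólya peak construction; see Drasin and Shea [10].

**Lemma 7.** *Let $Z$ be a positive pair, $\delta>0$ and $0\le\beta<\infty$. If $\beta>\alpha(\varphi)$, some splitting satisfies $D_\varphi(Z')<D_\beta(Z)+\delta$. If $\beta<\alpha(\varphi)$, some splitting satisfies $D_\varphi(Z')>D_\beta(Z)-\delta$.*

*Proof.* Put $\sigma=1$ in the first case and $\sigma=-1$ in the second, and let $F(t)=(w(t)/t^\beta)^\sigma$. We split each of the $n$ entries $z=(x,y)$ separately, and may assume $x\neq y$. Let $T=\max\{x/y,y/x\}$.

The quantity $\min_{[\xi,T\xi]}F$ is unbounded as $\xi\downarrow0$. For $\sigma=-1$, this holds because $F(t)\to\infty$ as $t\downarrow0$. For $\sigma=1$, the function $F$ is unbounded near $0$, and $F\ge T^{-\beta}F(\xi)$ on $[\xi,T\xi]$ since $w$ increases.

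Given $\eta\in(0,1)$, we can therefore choose $\xi<\eta/T^2$ with
$$
\min_{[\xi,T\xi]}F>\max_{[\eta/T,\eta]}F .
$$
On $[\xi,\eta]$, every maximum point of $F$ then lies below $\eta/T$, and every minimum point lies above $T\xi$. Choose $\lambda$ so that $\lambda x$ is a maximum point if $y>x$, and a minimum point if $y<x$. For $t$ between $x$ and $y$, we have $\lambda t\in[\xi,\eta]$, and so $(y-x)[F(\lambda x)-F(\lambda t)]\ge0$. By (1),
$$
\sigma\Bigl[\frac{d(\lambda z)}\lambda-d_\beta(z)\Bigr]=\sigma\int_x^y\Bigl(\frac xt\Bigr)^\beta\Bigl[1-\Bigl(\frac{F(\lambda x)}{F(\lambda t)}\Bigr)^\sigma\Bigr]dt\le0 .
$$
Since $\lambda\le\eta/x$ and $\eta$ is arbitrary, the open set
$$
G=\bigl\{\lambda\in(0,1):\sigma[d(\lambda z)/\lambda-d_\beta(z)]<\delta/n\bigr\}
$$
accumulates at $0$. Take an open interval $J\subseteq G$, and a number $\lambda\in G$ smaller than its length. Then $1-N\lambda\in J$ for some integer $N\ge1$. We thus have finitely many $\lambda_j\in G$ with sum $1$, and they satisfy $\sigma[\sum_jd(\lambda_jz)-d_\beta(z)]<\delta/n$. Summing over the entries proves the lemma. ∎

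*Proof of Theorem 6.* Lemma 7 and the second inequality in (11) give $D_\beta(Z)\le\Psi(D_\varphi(Z))$ for $0\le\beta<\alpha$. If $\boldsymbol p\ne\boldsymbol q$, then $D_\beta(Z)\to\infty$ as $\beta\to\infty$, so $\alpha$ is finite. Letting $\beta\uparrow\alpha$ proves the first bound, which is trivial when $\alpha=0$.

Likewise, the first inequality in (11) gives $D_\varphi(Z)\le\Phi(D_\beta(Z)+\delta)$ for $\beta>\alpha$ and $\delta>0$. Let $\beta\downarrow\alpha$ and $\delta\downarrow0$. ∎

**Remark 8.** The factor $K$ is optimal on both sides, for every $K>1$. In (8), the choice $c=K-1$ gives $K^{-1}D_1\le D_\varphi\le D_1$, and $c=K^{-1}-1$ gives $D_1\le D_\varphi\le KD_1$. In both cases, (9) and (10) hold with $\Phi(s)=\Psi(s)=Ks$. On two letters, $D_\varphi/D_1\to1/(1+cp_1)$ as $q_1\downarrow0$, and this approaches $K^{-1}$ or $K$ as $p_1\uparrow1$. No other order does better, since $D_\beta/D_1$ tends to $0$ or $\infty$ as $q_1\downarrow0$ when $\beta\ne1$.

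For positive $\varphi$, errors of lower order leave no freedom at all.

**Proposition 9.** *Assume that $\varphi>0$ on $\mathbb R$, and that (9) and (10) hold on one alphabet $I_n$ with $n\ge3$. If $\Phi(s)/s\to1$ and $\Psi(s)/s\to1$ as $s\to\infty$, then $D_\varphi=D_\alpha$ for some $\alpha\ge1$.*

*Proof.* Since $\varphi$ is positive, the decreasing function $L=-u$ tends to $\infty$ at $0$. Fix $x,\lambda\in(0,1)$ and put $z=(x,y)$. Consider $Z=(z,e-z)$ and its splitting $Z'=(\lambda z,(1-\lambda)z,e-z)$. As $y\downarrow0$,
$$
\begin{aligned}
D_\varphi(Z)&=w(x)L(y)+O(1),\\
D_\varphi(Z')&=w(\lambda x)L(\lambda y)+w((1-\lambda)x)L((1-\lambda)y)+O(1).
\end{aligned}
$$
Both tend to $\infty$, so their ratio tends to $1$ by (11). The quotients $L(\lambda y)/L(y)$ and $L((1-\lambda)y)/L(y)$ are at least $1$ for small $y$, and must therefore stay bounded. Along some sequence $y\downarrow0$, they converge to numbers $A_\lambda,B_\lambda\ge1$ that do not depend on $x$. Hence
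$$
w(x)=A_\lambda w(\lambda x)+B_\lambda w((1-\lambda)x),\qquad x\in(0,1).
$$
Taking $\lambda=1/2$ gives $w(x)=Mw(x/2)$ with $M\ge2$. Taking $\lambda=1/3$ then gives $w(x)=(A_{1/3}+MB_{1/3})\,w(x/3)$. Logarithmic differentiation shows that $\kappa(x)=\kappa(x/2)=\kappa(x/3)$.

Consequently $\kappa(x)=\kappa(x')$ whenever $x/x'=2^j3^k$ with $j,k\in\mathbb Z$. These ratios are dense in $(0,\infty)$ and $\kappa$ is continuous, so $\kappa$ equals a constant $\alpha$. Finally, $2^\alpha=M\ge2$. ∎

Remark 8 shows that the limit $1$ cannot be replaced by any larger number. Positivity of $\varphi$ is needed too. Any nonconstant $\kappa\le1/2$ gives $D_\varphi\le D_{1/2}\le2$, so that (9) and (10) hold with $\Phi(s)=\Psi(s)=s+2$.

### C. Joint convexity

Concavity of $g$ was shown to be sufficient for joint convexity in [1, Prop. 8], whose proof uses only the values of $g$ on $(0,1)$. In the other direction, [1, Lemma 9] shows that joint convexity for some $n\ge3$ implies $2g(\frac{x+y}2)\ge g(x)+g(y)$ when $x+y<1$. We complete the converse. The resulting criterion parallels that of Bauschke and Borwein [11] for Bregman distances.

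**Proposition 10.** *The divergence $D_\varphi$ is jointly convex on every $\Delta_n^\circ$ if and only if $g$ is concave on $(0,1)$.*

*Proof.* Only necessity remains. By the lemma just quoted, the positive continuous function $g$ is concave on $(0,1/2)$. So $g(x)/x$ is nonincreasing there, and $\kappa$ has a finite limit $\alpha\ge0$ at $0$. From (1) and the identity
$$
\frac{w(\lambda x)}{w(\lambda t)}=\exp\int_t^x\frac{\kappa(\lambda s)}s\,ds,
$$
we get $Nd(z/N)\to d_\alpha(z)$ as $N\to\infty$, for every $z\in Q$.

Fix $z\in Q$ and $v\in\mathbb R^2$. Write $e-z=v_1+v_2$ with linearly independent $v_1,v_2\in Q$, and let $v=\mu_1v_1+\mu_2v_2$. Form the list consisting of $z+tv$ and $N$ copies of each point $(1-\mu_jt)v_j/N$, $j=1,2$. For $t$ in an interval around $0$ independent of $N$, this is a positive pair depending affinely on $t$. Its divergence is convex in $t$, and converges as $N\to\infty$ to
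$$
d(z+tv)+(1-\mu_1t)d_\alpha(v_1)+(1-\mu_2t)d_\alpha(v_2).
$$
The last two terms are affine. Thus $d$ is locally convex along every line, and hence convex on $Q$.

By (1),
$$
d(x,x+tc)=\frac{t^2c^2}{2g(x)}+o(t^2)\qquad\text{as }t\to0, \tag{12}
$$
so $(x,c)\mapsto c^2/g(x)$ is convex on $(0,1)\times\mathbb R$. If $(x,c)$ is a convex combination of $(x_1,g(x_1))$ and $(x_2,g(x_2))$, this gives $c^2/g(x)\le c$. That is, $g(x)\ge c$. ∎

### D. Pinsker's inequality

Let $c_\varphi$ be the largest $c\ge0$ such that $D_\varphi(\boldsymbol p\|\boldsymbol q)\ge c\|\boldsymbol p-\boldsymbol q\|_1^2$ on every $\Delta_n^\circ$. In [1, Thm. 11], a positive lower bound for $c_\varphi$ was obtained from the partition inequality together with the positivity of an auxiliary infimum. The next result decides exactly when $c_\varphi>0$.

**Theorem 11.** *Let $\kappa_*=\inf_{0<x<1/2}\kappa(x)$. Then*
$$
\tfrac1{16}\min\{\kappa_*,1\}\le c_\varphi\le\kappa_* .
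$$
*Hence $c_\varphi>0$ if and only if $\liminf_{x\downarrow0}\kappa(x)>0$. The partition inequality on all alphabets implies this condition. If $D_\varphi$ is jointly convex on all alphabets and $\alpha(\varphi)\le2$, then $c_\varphi=\alpha(\varphi)/2$.*

*Proof.* *Upper bound.* Given $x<1/2$, let $m\ge1$ be the largest integer with $2mx<1$. Then $4mx\ge1$. Let $\boldsymbol p$ have $2m$ entries equal to $x$ and one entry $1-2mx$. Form $\boldsymbol q$ by adding $t$ to $m$ of the entries $x$ and subtracting $t$ from the other $m$. Then $\|\boldsymbol p-\boldsymbol q\|_1^2=4m^2t^2$, and (12) gives $D_\varphi(\boldsymbol p\|\boldsymbol q)=mt^2/g(x)+o(t^2)$. Thus $c_\varphi\le1/(4mg(x))\le\kappa(x)$.

*Lower bound.* Put $\beta=\min\{\kappa_*,1\}$ and $\bar x=\min\{x,1/2\}$. Since $w(t)/t^\beta$ is nondecreasing on $(0,1/2]$, (3) and (1) give
$$
d(x,y)\ge d(\bar x,\bar y)\ge d_\beta(\bar x,\bar y).
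$$
We have $1-(x/t)^\beta\ge\beta(t-x)/t$ for $t\ge x$, and $(x/t)^\beta-1\ge\beta(x-t)/x$ for $t\le x$. Integration yields $d_\beta(x,y)\ge\beta(x-y)^2/(2(x+y))$. By the Cauchy–Schwarz inequality,
$$
D_\varphi(\boldsymbol p\|\boldsymbol q)\ge\frac\beta4V^2,\qquad V=\sum_i|\bar p_i-\bar q_i|.
$$
It remains to show that $2V\ge\|\boldsymbol p-\boldsymbol q\|_1$. If truncation affects at most one index, this holds because no index carries more than half of $\|\boldsymbol p-\boldsymbol q\|_1$. Otherwise we may assume $p_1>1/2$ and $q_2>1/2$, and then
$$
\|\boldsymbol p-\boldsymbol q\|_1-V=(p_1-\tfrac12)+(q_2-\tfrac12)\le(\tfrac12-p_2)+(\tfrac12-q_1)\le V .
$$
The criterion for $c_\varphi>0$ follows, since $\kappa$ is continuous and positive.

*Partition inequality.* In this case $g$ is superadditive by [1, Prop. 1], and hence increasing. For $x<1/2$ and $m=\lfloor1/(2x)\rfloor\ge1/(4x)$, we get $mg(x)\le g(1/2)$. So $\kappa_*\ge1/(4g(1/2))>0$.

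*Joint convexity.* Let $\alpha=\alpha(\varphi)$. Theorem 6 gives $D_\varphi\ge D_\alpha$. Splittings preserve the $\ell_1$-distance, so Lemma 7 with $\beta\downarrow\alpha$ gives $D_\alpha\ge c_\varphi\|\boldsymbol p-\boldsymbol q\|_1^2$. Thus $D_\varphi$ and $D_\alpha$ have the same optimal constant. For $0<\alpha\le2$, Gilardoni [12] showed that the optimal constant of $D_\alpha$ is $\alpha/2$, the case $\alpha=1$ being the classical Pinsker inequality. For $\alpha=0$, it is $0$. ∎

## IV. Conclusions

In this work, we showed that the characterization of Tsallis relative entropy in [1] needs the partition inequality and convexity at only one nontrivial level, on one alphabet with at least three letters. When the two properties hold with errors on all alphabets, the same errors bound the distance to a Tsallis relative entropy. We also obtained exact criteria for joint convexity on all alphabets and for an alphabet-independent Pinsker inequality.

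Some questions remain open. We do not know whether Theorem 1(b) holds for $n=3$. The proof of Proposition 10 uses arbitrarily large alphabets, and does not describe joint convexity for a fixed $n$. The general lower bound in Theorem 11 is not tight for the KL divergence, and an exact formula for $c_\varphi$ in general is still missing.
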